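# Texture synthesis by Markov random fields without phase transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which Markov random fields are needed to reproduce both the pattern frequencies and the entropy of a texture on $\mathbb Z^d$, $d\ge2$, with finitely many gray levels. Every translation-invariant finite-range potential is shown to lie within $\varepsilon$, in energy per site, of one of range $O(\varepsilon^{-4})$ that has a unique Gibbs field and exponential weak spatial mixing. This yields a procedure that selects such a model from one sample and reproduces any stationary ergodic texture in the limit. It also identifies the Bernoulli fields as the $\bar d$-closure of these models. In contrast, pair potentials of unrestricted range and strength cannot reproduce, in this sense, any stationary field whose conditional laws contain a three-site interaction.

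*Key words and phrases.* Markov random fields, model selection, texture synthesis, phase transitions, spatial mixing, entropy.

## 1. Introduction

A Markov random field is fitted to a texture in the hope that its samples will look like the original. Ji and Seymour (1996) posed the problem of choosing a model with this property, and proved that penalized pseudolikelihood finds the true model in a finite list. Csiszár and Talata (2006) obtained strong consistency for a growing list of neighborhoods. Identifying the potential does not settle the problem, however. At a phase transition the true potential can also produce textures unlike the observed one. Moreover, a real texture need not be Markov.

The framework of Ji and Seymour admits phase transitions in order to cover strongly dependent textures, and it gains flexibility by enlarging the neighborhoods of pair potentials. We examine both choices. An approximation is called faithful if it recovers the pattern frequencies and the entropy of the texture. The entropy requirement excludes models that only repeat the observed image. We show that faithful synthesis never needs phase transitions, because potentials with exponential decay of boundary influence are uniformly dense among all potentials. We also show that it does need interactions of more than two sites whenever the texture has them.

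In one dimension, finite-range potentials have no phase transitions, and the Bernoulli processes are the $\bar d$-limits of mixing Markov chains [see Shields (1996)]. Ornstein and Weiss (1990) recover every such process from one sample. In higher dimensions, uniqueness of the equilibrium state is generic among continuous energy functions, and every ergodic field is an equilibrium state of such a function [Israel (1979)]. Phase coexistence can also be unstable under long-range perturbations [Daniëls and van Enter (1980)]. These results concern stationary states, and they do not supply finite-range models with spatial mixing. To our knowledge, even the density of finite-range potentials with a unique Gibbs field is new.

On the statistical side, Künsch, Geman and Kehagias (1995) showed that hidden Markov fields are weakly dense, and Levina and Bickel (2006) proved consistency of a resampling scheme for mixing textures. The maximum entropy models of Zhu, Wu and Mumford (1998) match chosen statistics in the mean, but may have several phases. Tjelmeland and Besag (1998) gave practical reasons to go beyond pair potentials. Pair interactions can simulate arbitrary ones when auxiliary spins are available [De las Cuevas and Cubitt (2016); Kohler and Cubitt (2019)]. All our models use the original lattice and gray levels.

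Section 2 sets out the framework and Section 3 states the results. Section 4 describes the construction and the lemmas behind them. Sections 5 and 6 contain examples and concluding remarks. The proofs are collected in the Appendix.

## 2. Random field framework

Let $d\ge2$, let $S$ be a finite set containing two levels called $0$ and $1$, and let $\Omega=S^{\mathbb Z^d}$. The shifts are $(\theta_ix)_j=x_{i+j}$. Distances are in the maximum norm unless called Euclidean. Write $B(i,r)$ for the cube of radius $r$ about $i$ and $\Lambda(n)=\{0,\dots,n-1\}^d$. We use $Pf$ for an expectation and $\|P-Q\|_\Delta$ for the total variation distance between marginals on $\Delta$.

A *potential* of range $r$ is a function $f:\Omega\to\mathbb R$ depending only on $x_{B(0,r)}$. Thus $-f$ is the energy per site. Put $\|f\|=\max|f|$. For finite $V$ and $\tau\in\Omega$, let $\gamma_V^\tau$ be the law on configurations equal to $\tau$ off $V$ given by

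$$\gamma_V^\tau(x)\propto\exp\sum_{i:\,B(i,r)\cap V\ne\varnothing}f(\theta_ix).$$

A *Gibbs field* of $f$ is a law with these conditional distributions. It is a Markov random field. A *pair potential* has the form

$$f(x)=u_0(x_0)+\sum_{0<|j|\le r}u_j(x_0,x_j)$$

with arbitrary functions $u_j$. This includes all the models of Ji and Seymour.

**Definition 1.** A potential is *spatially mixing* if there are $C,c>0$ such that, for all finite $\Delta\subset V$ and all $\tau,\tau'$,

$$\|\gamma_V^\tau-\gamma_V^{\tau'}\|_\Delta\le C\sum_{z\in\Delta}e^{-c\operatorname{dist}(z,V^c)}.\tag{2.1}$$

This property is usually called exponential weak mixing. It implies that there is exactly one Gibbs field, which is stationary and ergodic. We call that field spatially mixing too.

Let $H$ denote Shannon entropy. For stationary $P$ let $h(P)=\inf_n n^{-d}H(X_{\Lambda(n)})$. The infimum is a limit, it equals the conditional entropy of $X_0$ given its lexicographic past, and it is weakly upper semicontinuous in $P$. The distance $\bar d(P,Q)$ is the least probability of disagreement at the origin over stationary couplings. A field is *Bernoulli* if it is isomorphic to an i.i.d. field.

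We use three known facts.

**(F1)** The stationary Gibbs fields of $f$ are exactly the maximizers of $h(Q)+Qf$ over stationary $Q$. The maximum is the pressure $p(f)$ [Georgii (1988), Chapter 15].

**(F2)** If $d=2$ and (2.1) holds, there is $L_0$ such that strong spatial mixing and a logarithmic Sobolev inequality hold uniformly over all squares with side a multiple of $L_0$ and all boundary conditions [Martinelli, Olivieri and Schonmann (1994); Martinelli and Olivieri (1994)]. On such a square with $N$ sites, the random-scan Gibbs sampler therefore mixes in $O(N\log N)$ updates.

**(F3)** The Bernoulli fields are $\bar d$-closed. If ergodic fields converge weakly and in entropy to a Bernoulli field, they converge in $\bar d$ [Ornstein and Weiss (1987)]. A spatially mixing field is Følner independent by (2.1), and hence Bernoulli [den Hollander and Steif (1997)].

## 3. The synthesis problem and consistency results

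**Definition 2.** Stationary fields $Q_n$ converge *faithfully* to $P$ if $Q_n\to P$ weakly and $h(Q_n)\to h(P)$.

Convergence in $\bar d$ implies faithful convergence. Our positive results rest on the following theorem.

**Theorem 1.** *Let $f$ be a potential of range $r$. For every $\varepsilon\in(0,1)$ there is a spatially mixing potential $g$ of range at most $C\varepsilon^{-4}$ with $\|g-f\|\le\varepsilon$. The constant $C$ depends only on $d$, $|S|$, $r$ and a bound for $\|f\|$. With these quantities and $\varepsilon$ fixed, $g$ can be chosen to depend continuously on $f$.*

Since local functions are dense in $C(\Omega)$, so are the spatially mixing potentials. In the plane, (F2) applies to $g$, with constants depending on $g$.

Now suppose that $X_{\Lambda(n)}$ is observed, with $n\ge|S|$. The selection procedure takes a preliminary potential $\hat f_n$ and a weight $K_n>0$, both specified below, and has three steps.

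1. Let $k$ be the largest integer with $|S|^{k^d}\le n$. Crop the image to side $n'=k\lfloor n/k\rfloor$. Let $\pi_n$ be the empirical law of its subcubes of side $k$, with toroidal edge correction. Tile $\mathbb Z^d$ with independent draws from $\pi_n$ and apply a uniform shift from $\Lambda(k)$. This defines a stationary ergodic field $R_n$.

2. Define the discrepancy
$$\varphi_n(x)=\sum_{j=1}^n2^{-j}\Big\|\frac1{|B(0,L)|}\sum_{i\in B(0,L)}\delta_{\theta_ix}-R_n\Big\|_{B(0,j)},$$
where $L$ is the least integer for which $R_n\varphi_n\le n^{-2}$. Such an $L$ exists by the ergodic theorem.

3. Apply Theorem 1 to $\hat f_n-K_n\varphi_n$ with $\varepsilon=n^{-2}$. Select the resulting potential $g_n$, and let $Q_n$ be its unique Gibbs field.

Put $e_n=p(\hat f_n)-h(R_n)-R_n\hat f_n$. This is a nonnegative function of the data.

**Theorem 2.** *Let the observed field have a stationary ergodic law $P$.*

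*(i) With $\hat f_n=0$ and $K_n=n$, the fields $Q_n$ converge faithfully to $P$ almost surely.*

*(ii) Suppose that $P$ is a Gibbs field of a potential $f$ and that $\|\hat f_n-f\|\to0$ in probability. With $K_n=(e_n+1/n)^{1/2}$, both $\|g_n-f\|\to0$ and the faithful convergence of $Q_n$ to $P$ hold in probability.*

*If $P$ is Bernoulli, then $\bar d(Q_n,P)\to0$ in the respective sense.*

In part (ii), $\hat f_n$ may be the Ji–Seymour estimate whenever their assumptions hold. A vanishing correction then turns it into a model whose only phase approaches the observed one.

**Corollary 1.** *Every stationary field is a faithful limit of spatially mixing Markov random fields. The $\bar d$-closure of these fields is exactly the class of Bernoulli fields.*

Finitely many statistics can also be matched exactly.

**Corollary 2.** *Let $\phi=(\phi_1,\dots,\phi_k)$ be local functions, and let $m$ be an interior point of $\{Q\phi:Q\text{ stationary}\}\subset\mathbb R^k$. For every $\varepsilon>0$ there is a spatially mixing field $Q^*$ with $Q^*\phi=m$ and*
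$$h(Q^*)\ge\max\{h(Q):Q\text{ stationary},\ Q\phi=m\}-\varepsilon .$$

The potentials just constructed involve many sites at once. To show that pairs cannot replace them, define, for a strictly positive law $\mu$ on $\{-1,1\}^3$,

$$\chi(z)=z_1z_2z_3,\qquad J(\mu)=\tfrac18\sum_z\chi(z)\log\mu(z).$$

Thus $\log\mu-J(\mu)\chi$ is a polynomial of degree at most two.

**Definition 3.** Let $I$ be a set of three sites. Choose two levels at each, and identify the resulting set $\Sigma\subset S^I$ with $\{-1,1\}^3$. Let $\mu$ be the conditional law of $X_I$ given $X_{I^c}$ and given $X_I\in\Sigma$. The field has a *three-site interaction* if, for some $I$ and $\Sigma$, the event
$$\{X_I\in\Sigma,\ \min\mu>0,\ J(\mu)\ne0\}$$
has positive probability.

**Theorem 3.** *Let $P$ be a stationary field with a three-site interaction. There are $c>0$ and a weak neighborhood of $P$ in which every stationary Gibbs field $Q$ of every pair potential satisfies $h(Q)\le h(P)-c$. In particular, $P$ is at positive $\bar d$-distance from the set of all stationary Gibbs fields of pair potentials.*

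*A stationary Gibbs field of a finite-range potential is a faithful limit of such fields if and only if it is itself a Gibbs field of a pair potential.*

**Remark.** The range and strength of the pair potentials are unrestricted, and one cannot simply pass to the limit in their conditional laws. Those laws are not continuous even in $\bar d$. For example, fair bits conditioned to have even parity in each cube of a large, randomly shifted grid are $\bar d$-close to white noise. Yet each bit is determined by the others.

## 4. The construction and some of its properties

The potential in Theorem 1 lets a rare pattern mark points of the lattice, cuts the interaction between the Voronoi cells of these points, and normalizes each cell. The marked points then behave almost like a dilute hard-core gas. Far from all markers the original interaction must be kept, because the approximation is to be uniform. The main task is to show that those regions transmit little information.

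Markers are a standard coding device [Keane and Smorodinsky (1977)], and Lightwood (2003) used their Voronoi cells on $\mathbb Z^2$.

Fix $f$ of range $r\ge1$ and subtract a constant so that $p(f)=0$. In Lemmas 1–5 and their proofs, $C,c,C_1,C_2$ are positive constants depending only on $d$, $|S|$, $r$ and a bound for $\|f\|$. For finite $A$ put

$$F_A(x)=\sum_{i:\,B(i,r)\subset A}f(\theta_ix),\qquad Z_A=\sum_{x_A}e^{F_A(x)},\qquad\rho_A=e^{F_A}/Z_A .$$

Let $|\partial A|$ be the number of nearest-neighbor edges leaving $A$.

**Lemma 1.** *For every finite $A\subset\mathbb Z^d$, $|\log Z_A|\le C|\partial A|$.*

Let $\ell\ge\max(4,2r)$ be a large integer, and set

$$s=\ell^4,\qquad W=2ds,\qquad\lambda=\frac1{8(2\ell+1)^d},\qquad\kappa=\frac{C_1}{\ell},$$

where $C_1$ is the constant in (A.3) below.

**Lemma 2.** *There are a translate $K$ of $\{0,\dots,\ell\}^d$ containing the origin and disjoint sets $M_0,M_1\subset K\setminus\{0\}$, of size at most $C\ell^{d-1}$, such that $v$ or $-v$ belongs to $M_1-M_0$ whenever $0<|v|\le\ell$.*

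Call $a$ a *slot* of $x$ if $x=0$ on $a+M_0$ and $x=1$ on $a+M_1$. A slot with $x_a=1$ is a *marker*. By Lemma 2 the slots form a *separated* set, meaning that their mutual distances exceed $\ell$. The cubes $a+K$ at distinct slots are therefore disjoint.

Let $\xi$ be a separated set. A site is *covered* if it is within Euclidean distance $W$ of $\xi$. Assign each covered site $i$ to the Euclidean nearest $a\in\xi$, breaking ties by the lexicographic order of $a-i$. The sites assigned to $a$ form the *cell* $D_a$. Let $U=U(\xi)$ be the set of uncovered sites, and $U^+$ the set of sites within distance $W$ of $U$. The *pieces* of $\xi$ are its cells and the nearest-neighbor components of $U$.

These definitions also apply on a large torus $\mathbb T$ whose side is a multiple of $s$. There, let $Y^\xi$ be independent over the pieces, with law $\rho_A$ on the piece $A$. Define a configuration $T(\xi,y)$ in two steps:

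1. Overwrite $y$ by $0$ on $\xi+M_0$ and by $1$ on $\xi\cup(\xi+M_1)$.
2. At each slot of the result that is not in $\xi$, change the value $1$, if present, to $0$.

**Lemma 3.** *There is a potential $g$ of range at most $CW$, continuous in $f$, such that $\|g-f\|\le C/\ell$ and, on every large torus,*

$$\exp\sum_{i\in\mathbb T}g(\theta_ix)=\sum_{\xi\text{ separated}}\lambda^{|\xi|}e^{-\kappa|U^+|}Z_U\,\Pr\{T(\xi,Y^\xi)=x\}.\tag{4.1}$$

Fix finite $\Delta\subset V$ and boundary conditions $\tau,\tau'$. Embed a large neighborhood of $V$ in $\mathbb T$, and extend the boundary conditions arbitrarily to the rest of the torus. By (4.1), the law $\gamma_V^\tau$ for $g$ is obtained by drawing $\xi$ from

$$\nu_\tau(\xi)\propto\lambda^{|\xi|}e^{-\kappa|U^+|}Z_UL_\tau(\xi),\qquad L_\tau(\xi)=\Pr\{T(\xi,Y^\xi)=\tau\text{ off }V\},\tag{4.2}$$

and then drawing $T(\xi,Y^\xi)$ conditioned to equal $\tau$ off $V$.

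Let $\xi\sim\nu_\tau$ and $\xi'\sim\nu_{\tau'}$ be independent. Partition $\mathbb T$ into *blocks*, which are cubes of side $s$. A block is *faulty* if it contains no point of $\xi\cap\xi'$.

**Lemma 4.** *For $\ell\ge C$, any $m$ distinct blocks at distance more than $20W$ from $V^c$ are all faulty with probability at most $e^{-cm\ell^d}$.*

Let $\mathcal H=U(\xi\cap\xi')$ be the set of *holes* and $\mathcal D=\xi\,\triangle\,\xi'$ the set of *disagreements*. Join two points of $\Delta\cup\mathcal H\cup\mathcal D$ if their distance is at most $\ell$, or if it is at most $4W$ and one of them lies in $\Delta\cup\mathcal H$. Let $\mathcal K$ be the union of the components that meet $\Delta$. The next lemma adapts the exchange argument of van den Berg (1993).

**Lemma 5.** *For the potential $g$,*
$$\|\gamma_V^\tau-\gamma_V^{\tau'}\|_\Delta\le\Pr\{\operatorname{dist}(\mathcal K,V^c)\le4W\}.$$

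Theorem 2 also needs a version of the empirical entropy theorem of Ornstein and Weiss (1990).

**Lemma 6.** *If $P$ is stationary and ergodic, then $R_n$ converges faithfully to $P$ almost surely.*

Theorem 3 rests on a finite inequality, in which $D$ denotes relative entropy.

**Lemma 7.** *Let $\mu_1,\dots,\mu_m$ be laws on $\{-1,1\}^3$ with $\min\mu_j\ge\alpha$ and $|J(\mu_j)|\ge\alpha>0$. Let $Q$ be a positive law on $\{-1,1\}^{3m}$ whose logarithm is a polynomial of degree at most two. Then*

$$D(Q\,\|\,\mu_1\otimes\dots\otimes\mu_m)\ge c_\alpha m,\qquad c_\alpha=\frac{\alpha(1-e^{-2\alpha})^2}{14}.$$

Its proof combines an entropy form of the Cauchy–Schwarz count of additive quadruples [cf. Gowers (2001)] with a move that preserves pair statistics. The move is related to those used for contingency tables by Diaconis and Sturmfels (1998).

## 5. Some examples

In these examples $d=2$ and the levels are written $\pm1$.

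**Example 1.** The plus phase of the low-temperature Ising model is Bernoulli [Adams (1992)]. No Ising model with zero external field singles it out, because a spin flip preserves the set of Gibbs fields. Theorem 2 recovers it in $\bar d$ by models with a unique phase.

The low-temperature antiferromagnet has two checkerboard phases. They are exchanged by a shift and both survive a small external field. Theorem 1 removes this transition as well, by a translation-invariant perturbation.

**Example 2.** Prescribe mean zero and the nearest-neighbor correlation of a low-temperature Ising ferromagnet. The maximum entropy field is the equal mixture of the two phases, so its typical samples do not have mean zero. Corollary 2 gives an ergodic Markov field with exactly the prescribed statistics and almost the same entropy.

**Example 3.** Let $f(x)=\beta x_{(0,0)}x_{(1,0)}x_{(0,1)}x_{(1,1)}$ with $\beta\ne0$. For three corners of a unit square, $|J(\mu)|=|\beta|$. By Theorem 3, no sequence of pair potentials reproduces this texture faithfully, however small $\beta$ is.

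## 6. Concluding remarks

The procedure shows that faithful synthesis is possible, but we do not claim that it is practical. The constant in (F2) may be enormous, and no rate is asserted in Theorem 2. The perturbation in Theorem 1 is small in energy per site. It need not be uniformly small in the single-site conditional probabilities.

Three questions remain open here. Does Theorem 1 hold with strong spatial mixing on cubes when $d\ge3$? Does it hold, even in the plane, with strong spatial mixing on regions of every shape? Does Theorem 3 extend to separate interactions of $k$ sites from those of $k+1$ sites when $k\ge3$?

## Appendix

**Proof of Lemma 1.** Let $P$ be a stationary Gibbs field of $f$, so that $h(P)+Pf=0$. The chain rule in lexicographic order gives

$$H(X_A\mid X_{A^c})\le h(P)|A|\le H(X_A).$$

Also $|PF_A-|A|Pf|\le C|\partial A|$. The lower bound now follows from $\log Z_A\ge H(X_A)+PF_A$.

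The conditional law of $X_A$ given $X_{A^c}$ is within a factor $e^{C|\partial A|}$ of $\rho_A$. Hence
$$H(X_A\mid X_{A^c})\ge\log Z_A-PF_A-C|\partial A|,$$
which gives the upper bound. □

**Proof of Lemma 2.** We build the sets in $\{0,\dots,\ell\}^d$ by induction on $d\ge1$. Put the slices $z_1=\ell-1$ and $z_1=\ell$ into $M_1$. Put into $M_0$ the points with $z_1\in\{0,2,3,\dots,\ell-2\}$ and all other coordinates in $\{0,\ell\}$. Every $v$ with $|v|\le\ell$ and $v_1>0$ then lies in $M_1-M_0$.

If $d\ge2$, place the sets for dimension $d-1$ in the slice $z_1=1$. This handles $v_1=0$. For $d\ge2$ the total size is at most $3(\ell+1)^{d-1}+2^{d-1}\ell$, and the point $(2,1,\dots,1)$ is unused. Translate it to the origin. □

**Proof of Lemma 3.** We first bound the cell boundaries. Let $G_a\subset\mathbb R^d$ be the closed Euclidean Voronoi region of $a\in\xi$, intersected with the ball of radius $W$ about $a$. It is convex and contains the ball of radius $\ell/2$ about $a$.

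Every edge leaving $D_a$ meets the boundary of $G_a$. By convexity, the unit cube about its inner endpoint lies between the dilates of $G_a$ about $a$ with factors $1\pm C/\ell$. Thus $|\partial D_a|\le C\operatorname{vol}(G_a)/\ell$. The sets $G_a$ have disjoint interiors, so for every $z$,

$$\sum_{a\in\xi\cap B(z,10W)}|\partial D_a|\le CW^d/\ell.\tag{A.1}$$

Next, changing values at slots does not change the set of slots. No slot is destroyed, since the cubes $a+K$ are disjoint and $0\notin M_0\cup M_1$. No slot is created, since its cube would meet that of a surviving slot.

It follows that $T(\xi,y)=x$ if and only if $\xi$ is the marker set of $x$ and $y$ belongs to the product set $E(x)=\prod_iE_i$, where

- $E_i=S$ for $i\in\xi+(M_0\cup M_1\cup\{0\})$;
- $E_i=\{0,1\}$ if $i$ is a slot of $x$ with $x_i=0$;
- $E_i=\{x_i\}$ otherwise.

Given $x$, form the pieces from its marker set $\xi$. Let $u(x)$ be the sum of the following terms:

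- $-\kappa$, if $0\in U^+$;
- $-f(x)$, if $B(0,r)$ lies neither in $U$ nor in a single cell;
- $\log\lambda+\log\rho_{D_0}(E(x))-F_{D_0}(x)$, if $0\in\xi$, where $E(x)$ is restricted to $D_0$;
- $\log(1+e^{t})$, if $0\in U$ is a slot with $x_0=0$, where $t$ is the change in $F_U$ on setting $x_0=1$ with $U$ held fixed.

The function $u$ has range at most $CW$ and is continuous in $f$. All sites of marker patterns are covered, and no term of $F_U$ involves two slots. Hence the sum of $e^{F_U(y)}$ over the restriction of $E(x)$ to $U$ equals $e^{F_U(x)}$ times the product of the factors $1+e^t$. This proves (4.1) with $f+u$ in place of $g$.

A cube of radius $3W$ contains at most $C(W/\ell)^d$ slots, and at most $CW^d/\ell$ sites with $|E_i|>1$. By Lemma 1, the third term at a marker $a$ is bounded in absolute value by
$$C\big(\log\ell+|\partial D_a|+\#\{i\in D_a:|E_i|>1\}\big).$$
The second term occurs only within distance $r$ of a cell boundary. By (A.1), and since $d\ge2$,

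$$\sum_{i\in B(0,W)}|u(\theta_ix)|\le CW^d/\ell\qquad\text{for every }x.$$

Take $g=f+|B(0,W)|^{-1}\sum_{i\in B(0,W)}u\circ\theta_i$. Its sum over the torus equals that of $f+u$. □

We record two locality properties. The value of $T(\xi,y)$ at $i$ depends on $y$ within distance $\ell$ of $i$ and on $\xi$ within distance $2\ell$. The cell containing a site is determined by $\xi$ within distance $3W$ of that site. Therefore:

**(A.2)** The restriction of $T(\xi,Y^\xi)$ to a set $A$ involves only the pieces that come within distance $\ell$ of $A$. Its law is determined by $\xi$ within distance $4W$ of $A$ and by the components of $U$ that come within distance $\ell$ of $A$.

Second, suppose that $\xi$ and $\eta$ agree outside $B(z,7W)$, where $\operatorname{dist}(z,V^c)>20W$. Then

$$Z_{U(\eta)}L_\tau(\eta)\ge e^{-C_1W^d/\ell}\,Z_{U(\xi)}L_\tau(\xi).\tag{A.3}$$

To see this, write $Z_UL_\tau=\sum_{y_U}e^{F_U(y)}\psi(y)$, where $\psi$ is the probability of the boundary event given $Y_U=y_U$. Put $A=B(z,8W)$. The set $U\setminus A$ and the function $\psi$ are the same for $\xi$ and $\eta$, and $\psi$ does not involve $y_A$.

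Replacing $F_U$ by $F_{U\setminus A}+F_{U\cap A}$ costs at most $CW^{d-1}$. Summation over $y_{U\cap A}$ then gives $Z_{U\cap A}$, and $|\log Z_{U\cap A}|\le CW^d/\ell$ by Lemma 1 and (A.1). This proves (A.3), with $C_1$ independent of $\kappa$ and $\ell$.

**Proof of Lemma 4.** Fix one of the blocks, $b$, and condition on $\xi$ and $\xi'$ beyond distance $6W$ from it. Call a separated set *guarded* if it meets every block other than $b$ within distance $W$ of $b$. We map each $\xi$ to a guarded set by adding a central site of certain empty blocks. This preserves separation because $s\ge2\ell+3$.

*Case 1: $U(\xi)$ has no site within $3W$ of $b$.* Fill the empty blocks other than $b$ within $W$ of $b$. Then $U$ is unchanged, and so is $L_\tau$, by (A.2).

*Case 2: $U(\xi)$ has a site within $3W$ of $b$.* Fill the empty blocks other than $b$ within $5W$ of $b$. Since $2s\sqrt d\le W$, all sites within $5W$ of $b$ become covered. The set $U^+$ shrinks and loses a whole cube of radius $W$. The resulting gain of at least $e^{\kappa W^d}$ offsets the loss in (A.3).

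In both cases the added points come from a fixed list of at most $C_2$ sites, outside $b$ and within $6W$ of it. The weight (4.2) is multiplied by at least $\lambda^{C_2}$, and the map is at most $2^{C_2}$-to-one. Applying it to both copies gives, conditionally,

$$\Pr\{b\text{ faulty}\}\le(2/\lambda)^{2C_2}\Pr\{b\text{ faulty},\ \xi\text{ and }\xi'\text{ guarded}\}.$$

Now fix both sets outside $b$, and suppose they are guarded. Their points outside $b$ already cover every site within $W$ of $b$, so the uncovered sets do not depend on the points in $b$. By (A.2), $\xi\cap b$ and $\xi'\cap b$ are independent hard-core gases of activity $\lambda$.

The block contains at least $c\ell^{3d}$ disjoint cubes $B(a,\ell)$. Given everything outside one such cube, each gas contains its center with probability at least
$$\lambda(1+\lambda)^{-(2\ell+1)^d}\ge\lambda/2.$$
Thus, for large $\ell$, the conditional probability that $b$ is faulty is at most

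$$(2/\lambda)^{2C_2}(1-\lambda^2/4)^{c\ell^{3d}}\le e^{-c'\ell^d}$$

for some $c'>0$. Among any $m$ blocks, at least $m/C$ have mutual distances greater than $6W$. Apply the conditional bound to these in turn. □

**Proof of Lemma 5.** On the event $\operatorname{dist}(\mathcal K,V^c)>4W$, exchange $\xi$ and $\xi'$ on $\mathcal K$. Call the result $(\eta,\eta')$, so that $\eta$ agrees with $\xi'$ on $\mathcal K$ and with $\xi$ elsewhere. Disagreements within distance $\ell$ of each other are exchanged together, so both new sets are separated. The exchange preserves $\xi\cap\xi'$ and $\mathcal D$, hence also $\mathcal H$ and $\mathcal K$. It is therefore an involution of the event.

All four uncovered sets lie in $\mathcal H$, and a hole is joined to every disagreement that could cover it. Hence

$$U(\eta)=\big(U(\xi')\cap\mathcal K\big)\cup\big(U(\xi)\setminus\mathcal K\big),$$

and symmetrically for $\eta'$. The sets $\mathcal H\cap\mathcal K$ and $\mathcal H\setminus\mathcal K$ are more than $4W$ apart, so $Z_Ue^{-\kappa|U^+|}$ factors over the two parts.

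Within $4W$ of $V^c$ nothing is exchanged, and uncovered components that reach this region lie outside $\mathcal K$. By (A.2), $L_\tau(\eta)=L_\tau(\xi)$ and $L_{\tau'}(\eta')=L_{\tau'}(\xi')$. The total number of points is also preserved. Thus the involution preserves $\nu_\tau\otimes\nu_{\tau'}$.

Within $4W$ of $\Delta$, the sets $\eta$ and $\xi'$ agree. Their uncovered components near $\Delta$ lie in $\mathcal K$ and also agree. No piece of either set comes within $\ell$ of both $\Delta$ and $V^c$, because cells have diameter at most $2W$ and $\mathcal K$ stays away from $V^c$. Conditioning on the boundary therefore does not affect the pieces near $\Delta$.

By (A.2), the law on $\Delta$ given $(\eta,\tau)$ equals the law on $\Delta$ given $(\xi',\tau')$. The event thus contributes equally to the two marginals, and the bound follows. □

**Proof of Lemma 6.** A fixed window lies within one tile of $R_n$ with probability $1-O(1/k)$, and $k\to\infty$. Weak convergence follows from the pointwise ergodic theorem. Since $h(R_n)=k^{-d}H(\pi_n)$, upper semicontinuity leaves only a lower bound to prove.

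The law $\pi_n$ is the average of the $k^d$ empirical laws obtained by partitioning the cropped torus into cubes of side $k$. By concavity, one of them has entropy at most $H(\pi_n)$. Counting types, the number of cropped images with $h(R_n)\le h(P)-\varepsilon$ is at most

$$k^d(n^d+1)^n\exp\{(n')^d(h(P)-\varepsilon)\}.$$

Among these, the images of probability at most $\exp\{-(n')^d(h(P)-\varepsilon/2)\}$ have total probability summable in $n$, because $d\ge2$.

By the Shannon–McMillan–Breiman theorem for cubes [Ornstein and Weiss (1983)], $-n^{-d}\log P(X_{\Lambda(n)})\to h(P)$ almost surely. So the observed image eventually satisfies this probability bound. The Borel–Cantelli lemma completes the proof. □

**Proof of Lemma 7.** By flipping one coordinate in some triples, assume $J(\mu_j)\ge\alpha$ for all $j$. Put

$$P=\bigotimes_j\mu_j,\qquad D_0=D(Q\|P),\qquad b=1-e^{-2\alpha},\qquad q=\alpha b.$$

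Let $\Gamma=\{z:\chi(z)=1\}$, a group of order four under coordinatewise multiplication.

*Four copies.* Given $X$, select the triples independently, triple $j$ with probability
$$\frac{2q\,\mathbf 1_\Gamma(X_j)}{3\mu_j(X_j)}\le1.$$
Let $\omega$ record the selected set $A$ and the values of the other triples. Draw $X^1,X^2$ independently from the law of $X$ given $\omega$. Then draw $(X^3,X^4)$ as a conditionally independent copy of $(X^1,X^2)$ given $\omega$ and $X^1X^2$.

Write $\tilde Q$ and $\tilde P$ for the laws of $(\omega,X^1,\dots,X^4)$ when $X$ has law $Q$ and $P$, respectively. Each $X^t$ has the law of $X$, and $X^1X^2X^3X^4=1$.

Under $P$, each triple is selected with probability $8q/3$, and given $\omega$ the selected triples are uniform on $\Gamma^A$. Under $\tilde P$, their four copies are therefore uniform on the $|\Gamma^A|^3$ quadruples with product one. Under $\tilde Q$, for each value of $\omega$,

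$$H(X^1,\dots,X^4)=4H(X)-H(X^1X^2)\ge4H(X)-\log|\Gamma^A|.$$

The conditional relative entropy of the quadruple is thus at most $4(\log|\Gamma^A|-H(X))$. The pair $(\omega,X)$ has relative entropy $D_0$, so the chain rule gives

$$D(\tilde Q\|\tilde P)\le4D_0.\tag{A.4}$$

*A move preserving pair statistics.* Put $Y^t=\frac12(X^1+X^2+X^3+X^4)-X^t$. At each site the four copies either agree or split two against two. Accordingly $Y^t$ equals $X^t$ or $-X^t$ there.

The linear map just used is orthogonal and fixes $(1,1,1,1)$. It therefore preserves $\sum_tX^t_i$ and $\sum_tX^t_iX^t_{i'}$ for all sites $i,i'$. The joint law is invariant under the permutations $(12)$ and $(13)(24)$ of the copies, so all the $Y^t$ have the same law. Hence $Y=Y^1$ has the same first and second moments as $X$. Since $\log Q$ is quadratic, under $\tilde Q$ we have

$$H(Y)\le-E\log Q(Y)=-E\log Q(X)=H(Q).\tag{A.5}$$

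*Its effect under $\tilde P$.* Here different triples are independent. On a selected triple, $X^1_j$, $X^1_jX^2_j$ and $X^1_jX^3_j$ are independent and uniform on $\Gamma$. The last two generate $\Gamma$ with probability $3/8$, and then $Y_j=-X^1_j$. Otherwise $Y_jX^1_j$ is an element of $\Gamma$ determined by them.

Thus the event $B_j=\{\chi(Y_j)\ne\chi(X^1_j)\}$ has probability $q$, and $Y$ has law $\bigotimes_j\mu_j'$, where
$$\mu_j'=\mu_j-q\chi/4>0.$$

*Comparison.* By (A.4), data processing and (A.5),

$$4D_0\ge-H(Q)-\sum_jE_{\tilde Q}\log\mu_j'(Y_j)=D_0+\sum_jE_{\tilde Q}\big[\log\mu_j(X^1_j)-\log\mu_j'(Y_j)\big].$$

The quadratic part of $\log\mu_j$ has the same mean at $X^1_j$ and at $Y_j$. The event $B_j$ occurs only on selected triples, where $\chi(X_j^1)=1$. Consequently

$$3D_0\ge E_{\tilde Q}\sum_jv_j,\qquad v_j=2\alpha\mathbf 1_{B_j}-\log\frac{\mu_j'}{\mu_j}(Y_j).$$

On $B_j$ we have $\mu_j'(Y_j)\ge\mu_j(Y_j)$. Therefore

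$$E_{\tilde P}e^{-v_j}\le\sum_z\frac{\mu_j'(z)^2}{\mu_j(z)}-bq\le1+\frac{q^2}{2\alpha}-bq=1-\frac{\alpha b^2}2 .$$

The variational inequality for relative entropy and (A.4) now give
$$-E_{\tilde Q}\sum_jv_j\le4D_0-\frac{m\alpha b^2}2.$$
Hence $7D_0\ge m\alpha b^2/2$. □

**Proof of Theorem 1.** We bound the probability in Lemma 5. Call a disagreement *free* if there is no hole within distance $W$ of it. Every hole lies in a faulty block.

Suppose that $\operatorname{dist}(\mathcal K,V^c)\le4W$. Take a path from $\Delta$ to within $4W$ of $V^c$, starting at its last point $z$ in $\Delta$. Replace each later vertex that is not a free disagreement by a faulty block within $W$ of it, and erase loops. This gives a chain of distinct objects, each a free disagreement or a faulty block. The first is within $5W$ of $z$. Consecutive objects are within $6W$ of each other, and within $\ell$ if both are disagreements.

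Put $n_z=\lfloor\operatorname{dist}(z,V^c)/(7W)\rfloor-3$. If $n_z\ge1$, the chain has at least $n_z$ objects, and its first $n_z$ objects are more than $20W$ from $V^c$.

Fix a candidate for these objects, consisting of $k$ sites and $m$ blocks. On the event that the sites are free disagreements and the blocks are faulty, delete each of the sites from the copy containing it. The common points are unchanged, and they cover every site that a deleted point covered. So the faulty blocks and both uncovered sets are unchanged. By (A.2), so are $L_\tau$ and $L_{\tau'}$.

The deletion multiplies the weight by $\lambda^{-k}$ and is at most $2^k$-to-one. By Lemma 4, the candidate has probability at most $(2\lambda)^ke^{-cm\ell^d}$.

A site following a site can be chosen in at most $(2\ell+1)^d$ ways. Any other object can be chosen in at most $N_0=(CW)^d$ ways. Charge each block for entering and leaving it. The sum over candidates is then at most

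$$N_0\big(2\lambda(2\ell+1)^d+N_0^2e^{-c\ell^d}\big)^{n_z}\le N_02^{-n_z}$$

for $\ell\ge C$, since $N_0$ is polynomial in $\ell$. For $n_z\le0$, the bound $N_02^{-n_z}$ is trivial. Summing over $z\in\Delta$ proves (2.1) for $g$.

Finally take $\ell=\lceil C/\varepsilon\rceil$ and apply Lemma 3. Adding back $p(f)$, which is continuous in $f$, completes the proof. □

**Proof of Theorem 2.** Apply (F1) to $g_n$ and compare $Q_n$ with $R_n$. This gives

$$h(Q_n)+Q_n\hat f_n-K_nQ_n\varphi_n\ge h(R_n)+R_n\hat f_n-(K_n+2)n^{-2}.\tag{A.6}$$

The first two terms on the left sum to at most $p(\hat f_n)$. Hence

$$Q_n\varphi_n\le e_n/K_n+(1+2/K_n)n^{-2}.$$

In case (i), $e_n\le\log|S|$, so the right side tends to zero.

In case (ii), by passing to subsequences we may assume that $\|\hat f_n-f\|\to0$ almost surely. Lemma 6 and (F1) give $e_n\to p(f)-h(P)-Pf=0$, and again the right side tends to zero. Also $K_n\to0$ and $0\le\varphi_n\le1$, so $\|g_n-f\|\to0$.

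By stationarity and Jensen's inequality, $\|Q_n-R_n\|_{B(0,j)}\le2^jQ_n\varphi_n$ for $j\le n$. Thus $Q_n\to P$ weakly in both cases. Now (A.6) and Lemma 6 give $\liminf h(Q_n)\ge h(P)$, and upper semicontinuity gives $\limsup h(Q_n)\le h(P)$. The assertion about $\bar d$ follows from (F3). □

**Proof of Corollary 1.** For stationary $P$, form $R_n$ by tiling with independent draws from its marginal on $\Lambda(n)$ and shifting uniformly. These fields are ergodic and converge faithfully to $P$. The proof of Theorem 2(i) applies unchanged. The second assertion follows from the first and (F3). □

**Proof of Corollary 2.** Assume $\varepsilon<1$. Let the attainable set contain the closed Euclidean ball of radius $a$ about $m$, and fix $R>(\log|S|+\varepsilon)/a$.

For $t$ in the closed Euclidean ball of radius $R$, Theorem 1 gives a continuous family of spatially mixing potentials of bounded range, within $\varepsilon/2$ of $t\cdot\phi$. Their Gibbs fields $Q_t$ depend continuously on $t$, because weak limits are Gibbs fields of the limiting potential and that field is unique. By (F1), for all stationary $Q$,

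$$h(Q_t)+t\cdot Q_t\phi\ge h(Q)+t\cdot Q\phi-\varepsilon .$$

For $t$ on the boundary sphere, choose $Q$ with $Q\phi=m+at/R$. This gives $t\cdot(Q_t\phi-m)>0$. By Brouwer's theorem, $Q_t\phi=m$ for some $t$ in the ball. For this $t$, the displayed inequality gives the entropy bound. □

**Proof of Theorem 3.** Take $I$, $\Sigma$ and $\mu$ from Definition 3. For a large cube $\Delta=B(0,L)\supset I$, let $\mu_L$ be the $P$-conditional law of $X_I$ given $X_{\Delta\setminus I}$ and given $X_I\in\Sigma$. By martingale convergence, $\mu_L\to\mu$ almost surely on $\{X_I\in\Sigma\}$.

Call a configuration on $\Delta$ *active* if $x_I\in\Sigma$, $\mu_L$ is defined, $\min\mu_L\ge\alpha$ and $|J(\mu_L)|\ge\alpha$. We can fix $\alpha>0$ so that $P(\text{active})\ge\alpha$ for all large $L$.

Tile $\mathbb Z^d$ by translates of $\Delta$. Obtain $Y$ from $X$ by replacing the triple in each active tile with a blank symbol. For stationary $Q$, let $h_*(Q)$ be the entropy of $Y$ per tile. It is weakly upper semicontinuous in $Q$. Let $\psi=-\log\mu_L(x_I)$ on active configurations and $\psi=0$ otherwise, and define

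$$\Phi_L(Q)=Q\psi+h_*(Q)-|\Delta|h(Q).$$

If $\Lambda$ is a cube made of $N$ tiles, then $Y_\Lambda$ is a function of $X_\Lambda$. Therefore

$$\Phi_L(Q)=Q\psi-\lim_{N\to\infty}N^{-1}H_Q(X_\Lambda\mid Y_\Lambda).\tag{A.7}$$

Let $Q$ be a stationary Gibbs field of a pair potential. Given $Y_\Lambda$ and $X_{\Lambda^c}$, the blanked triples range over a product of copies of $\Sigma$, and their law has a quadratic logarithm. Apply Lemma 7 with the laws $\mu_L$ of the active tiles, and average:

$$N\,Q\psi-H_Q(X_\Lambda\mid Y_\Lambda,X_{\Lambda^c})\ge c_\alpha N\,Q(\text{active}).$$

By the Markov property, $X_{\Lambda^c}$ matters only through a boundary layer of $o(N)$ sites. Dropping it changes the conditional entropy by $o(N)$. Letting $N\to\infty$ with $Q$ fixed gives

$$\Phi_L(Q)\ge c_\alpha Q(\text{active}).$$

If such fields converged faithfully to $P$, upper semicontinuity of $h_*$ would give $\Phi_L(P)\ge c_\alpha\alpha$ for every large $L$.

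On the other hand, apply the chain rule to the triples under $P$, and condition each one further on all other sites. This gives
$$H_P(X_\Lambda\mid Y_\Lambda)\ge N\,E[\mathbf 1_{\text{active}}H(\mu)].$$
Also $P\psi=E[\mathbf 1_{\text{active}}H(\mu_L)]$. By (A.7) and bounded convergence,

$$\Phi_L(P)\le E\big[\mathbf 1_{\{X_I\in\Sigma\}}\,|H(\mu_L)-H(\mu)|\big]\longrightarrow0 .$$

So no such sequence converges faithfully to $P$. Since the weak topology is metrizable and $h$ is upper semicontinuous, the stated neighborhood and constant exist. The $\bar d$ assertion follows because $\bar d$-convergence is faithful.

Finally, let $P$ be a Gibbs field of a finite-range potential with no three-site interaction. It has full support, so every mixed difference of the energy in three distinct sites vanishes. In the Möbius expansion of the energy about the constant configuration $0$, each term involving three or more sites is a signed sum of such differences. Only translation-invariant one-site and two-site terms of finite range remain, and $P$ is a Gibbs field of a pair potential. The converse is immediate. □

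## References

ADAMS, S. (1992). Følner independence and the amenable Ising model. *Ergodic Theory Dynam. Systems* **12** 633–657.

CSISZÁR, I. and TALATA, ZS. (2006). Consistent estimation of the basic neighborhood of Markov random fields. *Ann. Statist.* **34** 123–145.

DANIËLS, H. A. M. and VAN ENTER, A. C. D. (1980). Differentiability properties of the pressure in lattice systems. *Comm. Math. Phys.* **71** 65–76.

DE LAS CUEVAS, G. and CUBITT, T. S. (2016). Simple universal models capture all classical spin physics. *Science* **351** 1180–1183.

DEN HOLLANDER, F. and STEIF, J. E. (1997). On K-automorphisms, Bernoulli shifts and Markov random fields. *Ergodic Theory Dynam. Systems* **17** 405–415.

DIACONIS, P. and STURMFELS, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.* **26** 363–397.

GEORGII, H.-O. (1988). *Gibbs Measures and Phase Transitions*. de Gruyter, Berlin.

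GOWERS, W. T. (2001). A new proof of Szemerédi's theorem. *Geom. Funct. Anal.* **11** 465–588.

ISRAEL, R. B. (1979). *Convexity in the Theory of Lattice Gases*. Princeton Univ. Press.

JI, C. and SEYMOUR, L. (1996). A consistent model selection procedure for Markov random fields based on penalized pseudolikelihood. *Ann. Appl. Probab.* **6** 423–443.

KEANE, M. and SMORODINSKY, M. (1977). A class of finitary codes. *Israel J. Math.* **26** 352–371.

KOHLER, T. and CUBITT, T. (2019). Translationally invariant universal classical Hamiltonians. *J. Stat. Phys.* **176** 228–261.

KÜNSCH, H., GEMAN, S. and KEHAGIAS, A. (1995). Hidden Markov random fields. *Ann. Appl. Probab.* **5** 577–602.

LEVINA, E. and BICKEL, P. J. (2006). Texture synthesis and nonparametric resampling of random fields. *Ann. Statist.* **34** 1751–1773.

LIGHTWOOD, S. J. (2003). Morphisms from non-periodic $\mathbb Z^2$ subshifts I: Constructing embeddings from homomorphisms. *Ergodic Theory Dynam. Systems* **23** 587–609.

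MARTINELLI, F. and OLIVIERI, E. (1994). Approach to equilibrium of Glauber dynamics in the one phase region II: The general case. *Comm. Math. Phys.* **161** 487–514.

MARTINELLI, F., OLIVIERI, E. and SCHONMANN, R. H. (1994). For 2-D lattice spin systems weak mixing implies strong mixing. *Comm. Math. Phys.* **165** 33–47.

ORNSTEIN, D. S. and WEISS, B. (1983). The Shannon–McMillan–Breiman theorem for a class of amenable groups. *Israel J. Math.* **44** 53–60.

ORNSTEIN, D. S. and WEISS, B. (1987). Entropy and isomorphism theorems for actions of amenable groups. *J. Analyse Math.* **48** 1–141.

ORNSTEIN, D. S. and WEISS, B. (1990). How sampling reveals a process. *Ann. Probab.* **18** 905–930.

SHIELDS, P. C. (1996). *The Ergodic Theory of Discrete Sample Paths*. Amer. Math. Soc., Providence, RI.

TJELMELAND, H. and BESAG, J. (1998). Markov random fields with higher-order interactions. *Scand. J. Statist.* **25** 415–433.

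VAN DEN BERG, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.* **152** 161–166.

ZHU, S. C., WU, Y. and MUMFORD, D. (1998). Filters, random fields and maximum entropy (FRAME): Towards a unified theory for texture modeling. *Int. J. Comput. Vision* **27** 107–126.
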